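# Strong Rationality in Multi-Agent Inverse Reinforcement Learning from a Single Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in multi-agent learning is whether agents who imitate their experts separately remain near equilibrium when they play together. Fu, Tacchetti, Perolat, and Bachrach (2021) showed that they do in $N$-player normal-form games: if each player runs an $\epsilon$-utility matching inverse reinforcement learning method with a sufficiently rich reward class, the learned joint strategy is $2N\epsilon$-strongly rational. We give a simpler proof. We move all players together from their expert strategies to their learned strategies, and differentiate the gain from one fixed deviation. The derivative has $2N-1$ terms, and each is a single-agent matching error. We also show that the constant $2N-1$ cannot be improved.

## 1. Introduction

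Inverse reinforcement learning (IRL) explains observed behavior by finding a reward under which that behavior is optimal. With several agents, the behavior to be explained is an equilibrium, and equilibria are expensive to compute. Fu et al. (2021) avoid this cost with their inverse equilibrium single-agent reduction (IESAR), which solves one IRL problem per player while the other players follow the demonstrations.

Each learned strategy is therefore fitted against experts, but is then played against other learned strategies. The main theorem of Fu et al., their Theorem 4.2, says that in normal-form games this mismatch raises regret by at most $2N\epsilon$, whatever the true utilities are. Their proof, the only earlier one we know of, starts from a difference of two nested maxima. It removes the outer maximum and splits the remainder into a payoff term and a best-response term. It then removes the inner maximum and bounds each term by a chain of one-player replacements.

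This paper makes two contributions. The first is a proof of the same theorem, under the same assumptions, in which one use of the product rule replaces that calculation (Table 1). It rests on the observation that the reward a player faces when the others are held fixed is a partial derivative of the expected utility. The assumptions of the theorem therefore bound a derivative directly. The second is an example showing that the resulting bound $(2N-1)\epsilon$, which also appears inside the original proof, is optimal.

| Proof | Quantity estimated | Method | Maxima |
|---|---|---|---|
| This paper | One polynomial in one variable | One derivative | Taken at the end |
| Fu et al. (2021) | Payoff term and best-response term | Replacement chains of lengths $N$ and $N-1$ | Removed in two stages of the estimate |

*Table 1: The two proofs of strong rationality.*

Section 2 reviews earlier work, and Section 3 fixes definitions. Section 4 states the reduction and proves its guarantees. Section 5, which the proof does not need, examines the dependence on the number of players.

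## 2. Related Work

**Inverse game theory.** Utility matching goes back to the feature matching of Abbeel and Ng (2004). Its multi-agent counterpart, strong rationality, is due to Waugh, Ziebart, and Bagnell (2011). Waugh et al. (2013) note that matching the gain of each individual deviation is enough to match regret, and we use an approximate form of this idea.

**Multi-agent imitation learning.** Tang, Swamy, Fang, and Wu (2024) also analyze regret one deviation at a time. They show that in Markov games, even exact matching of occupancy measures can leave a large regret gap. Bergerault, Cevher, and Mehr (2026) give related negative results for Nash equilibria.

**Stability of regret.** Duan et al. (2021, Lemma 5.1) prove that for payoffs in $[0,1]$, regret is 2-Lipschitz in the $\ell_1$ distance between joint strategies. That statement does not imply the theorem studied here, because utility-matched strategies can have disjoint supports for arbitrarily small $\epsilon$ (Section 5.1).

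**Derivatives of multilinear payoffs.** It is standard that the gradient of an expected payoff is a vector of pure-action payoffs (see, e.g., Mertikopoulos & Zhou, 2019). Derivatives of deviation gains also appear in the analysis of no-regret learning (Liu, Farina, & Ozdaglar, 2026). Differentiating a multilinear function along the diagonal of a cube is the device behind Owen's (1972) formula for the Shapley value, and it is the continuous counterpart of replacing players one at a time. We claim none of these tools as new. Our contribution is to use them to prove the theorem of Fu et al.

## 3. Preliminaries

We use the setting of Fu et al. (2021).

### 3.1 Reinforcement Learning and Inverse Reinforcement Learning

Fix a Markov decision process (MDP) without its reward, and a class $\mathcal R$ of reward functions. We write $R(\pi)$ for the expected return of the policy $\pi$ under $R$. An RL algorithm maps a reward $R$ to a set $RL(R)$ of optimal policies. An IRL algorithm maps a demonstrated policy $\pi^*$ to a set of rewards $IRL(\pi^*)\subseteq\mathcal R$.

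**Definition 3.1** (Utility Matching). *The two algorithms are $\epsilon$-utility matching for $\pi^*$ if every $\hat R\in IRL(\pi^*)$ and every $\hat\pi\in RL(\hat R)$ satisfy*

$$|R(\hat\pi)-R(\pi^*)|\le\epsilon\qquad\text{for all }R\in\mathcal R.$$

### 3.2 Markov and Normal-Form Games

In an $N$-player *Markov game*, each player $j$ has an action set $\mathcal A_j$, and transitions and utilities depend on the state and the joint action. A *joint strategy* $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_N)$ consists of independent policies, and $\boldsymbol\sigma_{-j}$ omits that of player $j$. The players' utilities belong to a class $\mathcal U$, and $U(\boldsymbol\sigma)$ denotes the expected return under $U$.

A *normal-form game* has one step and no state. Strategies are distributions over actions, and

$$U(\boldsymbol\sigma)=E_{a_1\sim\sigma_1,\dots,a_N\sim\sigma_N}[U(a_1,\dots,a_N)]$$

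is *multilinear*, meaning linear in each $\sigma_j$ separately. Action sets may be infinite, provided that the expectations and regrets in the definitions are finite.

### 3.3 Regret and Strong Rationality

The regret of player $i$ is the most that the player can gain by switching to another strategy $\beta$. The regret of a joint strategy is the largest regret of any player:

$$\mathrm{Reg}_i(\boldsymbol\sigma,U)=\sup_\beta\,[U(\beta,\boldsymbol\sigma_{-i})-U(\boldsymbol\sigma)],\qquad \mathrm{Reg}(\boldsymbol\sigma,U_{1:N})=\max_i\mathrm{Reg}_i(\boldsymbol\sigma,U_i).$$

A joint strategy with regret at most $\delta$ is a *$\delta$-equilibrium*. We denote the expert joint strategy by $\boldsymbol\pi^E$.

**Definition 3.2** (Strong Rationality). *A joint strategy $\hat{\boldsymbol\pi}$ is $\eta$-strongly rational with respect to $\boldsymbol\pi^E$ if*

$$\mathrm{Reg}(\hat{\boldsymbol\pi},U_{1:N})-\mathrm{Reg}(\boldsymbol\pi^E,U_{1:N})\le\eta\qquad\text{for all }U_{1:N}\in\mathcal U^N.$$

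## 4. From Utility Matching to Strong Rationality

Algorithm 1 restates the reduction, together with the forward step that produces the learned strategies. Player $j$ uses a class $\mathcal R_j$ of rewards that depend on the state and on that player's action. These classes may all be the same.

> **Algorithm 1:** IESAR (Fu et al., 2021), followed by RL
>
> **Input:** the expert joint strategy $\boldsymbol\pi^E$.
>
> For each player $j$, with the other players held at $\boldsymbol\pi^E_{-j}$, choose $\hat R_j\in IRL(\pi^E_j)$ and then $\hat\pi_j\in RL(\hat R_j)$.
>
> **Output:** the rewards $\hat R_{1:N}$ and the joint strategy $\hat{\boldsymbol\pi}$.

### 4.1 Analysis

We first name the single-agent problem that a player faces.

**Definition 4.1** (Induced MDP and Reward). *Strategies $\boldsymbol\tau_{-j}$ induce an MDP for player $j$ by averaging the transitions and the utility over the other players' actions. In a normal-form game, the reward induced by $U$ and $\boldsymbol\tau_{-j}$ is the function $U(\cdot,\boldsymbol\tau_{-j})$ on $\mathcal A_j$.*

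In a normal-form game, the return of a single-agent reward is $R(\pi_j)=E_{a_j\sim\pi_j}[R(a_j)]$ in every induced MDP.

We use two assumptions of Fu et al.

- **(A1) Utility matching.** For each $j$, RL and IRL are $\epsilon$-utility matching for $\pi_j^E$, with class $\mathcal R_j$, in the MDP induced by $\boldsymbol\pi^E_{-j}$.
- **(A2) Expressive rewards.** For each $j$, the class $\mathcal R_j$ contains $U(\cdot,\boldsymbol\tau_{-j})$ for all $U\in\mathcal U$ and all $\boldsymbol\tau_{-j}$.

Their further assumption that the experts are rational is not needed.

Their first guarantee is immediate from the definitions. We include it, with their argument, for completeness.

**Theorem 4.1** (Fu et al., 2021). *In a Markov game satisfying (A1), $\boldsymbol\pi^E$ is an $\epsilon$-equilibrium of $\hat R_{1:N}$.*

*Proof.* Under $\hat R_j$, the policy $\hat\pi_j$ is a best response to $\boldsymbol\pi^E_{-j}$. So the regret of player $j$ is $\hat R_j(\hat\pi_j)-\hat R_j(\pi_j^E)$, which is at most $\epsilon$ by (A1). □

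We now prove the main theorem. The proof does not use Theorem 4.1.

**Theorem 4.2** (Fu et al., 2021). *In a normal-form game satisfying (A1) and (A2), every player $i$ and every $U\in\mathcal U$ satisfy*

$$|\mathrm{Reg}_i(\hat{\boldsymbol\pi},U)-\mathrm{Reg}_i(\boldsymbol\pi^E,U)|\le(2N-1)\epsilon. \tag{1}$$

*In particular, $\hat{\boldsymbol\pi}$ is $(2N-1)\epsilon$-strongly rational, and hence $2N\epsilon$-strongly rational, with respect to $\boldsymbol\pi^E$.*

*Proof.* For $t\in[0,1]$, let each player $j$ play $\sigma_j^t=(1-t)\pi_j^E+t\hat\pi_j$. Fix a deviation $\beta$ for player $i$, and consider its gain

$$g(t)=U(\beta,\boldsymbol\sigma^t_{-i})-U(\boldsymbol\sigma^t).$$

By multilinearity $g$ is a polynomial, and the product rule gives one term for each occurrence of a moving strategy:

$$g'(t)=\sum_{j\ne i}\Delta_j(\beta,\boldsymbol\sigma^t_{-i})-\sum_{j=1}^N\Delta_j(\boldsymbol\sigma^t),\qquad\text{where }\Delta_j(\boldsymbol\tau)=U(\hat\pi_j,\boldsymbol\tau_{-j})-U(\pi^E_j,\boldsymbol\tau_{-j}). \tag{2}$$

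Here $\Delta_j(\boldsymbol\tau)=R(\hat\pi_j)-R(\pi^E_j)$ for the reward $R=U(\cdot,\boldsymbol\tau_{-j})$, which lies in $\mathcal R_j$ by (A2). By (A1), each of the $2N-1$ terms has absolute value at most $\epsilon$, so $|g(1)-g(0)|\le(2N-1)\epsilon$. The suprema of $g(1)$ and $g(0)$ over $\beta$ are the two regrets in (1), which proves (1). Setting $U=U_i$ and maximizing over $i$ gives strong rationality. □

Applying the theorem to the true utilities gives the equilibrium guarantee.

**Corollary 4.2.1.** *Under the assumptions of Theorem 4.2, if $\boldsymbol\pi^E$ is a $\delta$-equilibrium of $U_{1:N}\in\mathcal U^N$, then $\hat{\boldsymbol\pi}$ is a $(\delta+(2N-1)\epsilon)$-equilibrium of $U_{1:N}$.*

### 4.2 On the Conventions and Assumptions

Our notation differs from that of Fu et al. in two ways, and neither weakens the result. First, their Equations (3) and (4) print regret with the opposite sign to the usual one. Since (1) is two-sided and holds for each player, it gives strong rationality under either sign. Second, their definition of strong rationality uses the same symbol for the game's utility class as for the single-agent reward class. If a reward in $\mathcal R_i$ is itself taken as player $i$'s utility, the best-response value does not depend on the opponents. In that case (A1) gives (1) directly, with $\epsilon$ on the right.

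The proof also explains the roles of the assumptions. Assumption (A2) places the partial derivatives $U(\cdot,\boldsymbol\tau_{-j})$ in $\mathcal R_j$, and (A1) says that every member of $\mathcal R_j$ is small in the direction $\hat\pi_j-\pi^E_j$. In a general Markov game the opponents also change player $j$'s transitions, so matching against $\boldsymbol\pi^E_{-j}$ no longer controls $\Delta_j(\boldsymbol\tau)$ for other opponents.

## 5. Dependence on the Number of Players

One may ask whether the error must grow with $N$. In the worst case it must, but (2) gives a better bound when few players affect the outcome at once.

### 5.1 A Game Attaining the Bound

**Theorem 5.1.** *For all $N\ge1$ and $\epsilon,\delta>0$, there is a finite normal-form game satisfying (A1) and (A2) in which $\boldsymbol\pi^E$ has regret $\delta$ and an output $\hat{\boldsymbol\pi}$ of Algorithm 1 has regret $\delta+(2N-1)\epsilon$.*

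*Proof.* Every player has the actions $0$ and $1$, and player 1 has a third action $\star$. Writing $k=a_2+\dots+a_N$, give all players the utility

$$U(a)=\begin{cases}-\epsilon(a_1+k)&\text{if }a_1\in\{0,1\},\\ \delta+\epsilon k&\text{if }a_1=\star,\end{cases}$$

and let $\mathcal U=\{U\}$. All experts play $0$. Let $\hat R_j$ be zero on the actions $0$ and $1$, with $\hat R_1(\star)=-1$. Let $\mathcal R_j$ consist of $\hat R_j$ and all induced rewards, so that (A2) holds. Let RL return all optimal policies, and let IRL return all rewards in $\mathcal R_j$ for which the expert is optimal.

We check (A1). Every induced reward of player 1 strictly prefers $\star$ to $0$, so IRL returns only $\hat R_1$ for that player. Hence every learned strategy of every player is a mixture of $0$ and $1$. Switching one player between $0$ and $1$ changes $U$ by $\pm\epsilon$, so every $R\in\mathcal R_j$ has $|R(1)-R(0)|\le\epsilon$. This gives (A1).

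Both $0$ and $1$ are optimal for $\hat R_j$, so $\hat{\boldsymbol\pi}=(1,\dots,1)$ is a valid output. At $\boldsymbol\pi^E$, player 1 has regret $\delta$ and the others have regret $0$. At $\hat{\boldsymbol\pi}$, player 1 has regret $\delta+(N-1)\epsilon+N\epsilon$ and the others have regret $\epsilon$. □

### 5.2 Games with Limited Interaction

Each sum in (2) is evaluated at a single joint strategy. So if $\sum_j|\Delta_j(\boldsymbol\tau)|\le\eta$ for all $U\in\mathcal U$ and all $\boldsymbol\tau$, the proof of Theorem 4.2 shows that $\hat{\boldsymbol\pi}$ is $2\eta$-strongly rational.

For example, assume (A1) and (A2), and let player 1 be a buyer whose action selects one of $N-1$ sellers. Suppose that every $U\in\mathcal U$ depends only on the actions of the buyer and the selected seller. Conditioning on the buyer's action gives $|\Delta_j(\boldsymbol\tau)|\le\epsilon\Pr_{\tau_1}(j\text{ is selected})$ for each seller $j$. Together with $|\Delta_1(\boldsymbol\tau)|\le\epsilon$, this allows $\eta=2\epsilon$. The learned joint strategy is therefore $4\epsilon$-strongly rational for any number of sellers.

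## 6. Conclusions and Future Work

We have derived the strong rationality theorem of Fu et al. (2021) by differentiating the gain from a single deviation. The argument needs no auxiliary lemma and gives the optimal constant $2N-1$.

Like the original theorem, the result is limited to normal-form games. We have not revisited the separate bound of Fu et al. on the error from cloning the opponents' policies (their Theorem 4.3). A natural next step is to find classes of Markov games in which single-agent matching still controls the derivative of a deviation's gain.
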